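# When Does Differential Obliviousness Help? A Trichotomy for Regular Transformations of Indivisible Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is differentially oblivious if its memory access pattern is differentially private. Chan, Chung, Maggs and Shi showed that this relaxation lowers the cost of stable compaction and merging from $N\log N$ to $N\log\log N$. We ask which computations admit such a saving. We work in their balls-and-bins model, with $O(1)$ registers and algorithms that are always correct. Let $0<\epsilon\le1$, $\delta\le1/N$ and $s=\epsilon^{-1}\ln(1/\delta)$.

We answer the question for all *regular transformations*: the rearrangements of a record sequence computed by two-way finite automata from keys in a fixed alphabet. When neighboring inputs differ in one key, every such transformation has differentially oblivious complexity $\Theta(N)$, $\Theta(N\log\min\{N,s\})$ or $\Theta(N\log N)$. It is decidable which case holds. Full obliviousness costs $\Theta(N)$ in the first case and $\Theta(N\log N)$ in the other two.

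We then consider streaming programs with $S$ bits of memory whose head positions move by at most $\Delta$ per change to the input. Every such program can be made differentially oblivious with $O(N\log\min\{N,S\Delta s\})$ expected record accesses, plus a computation on keys that is polynomial in $N$, $2^S$ and the alphabet size. For key replacements, this bound is optimal for the class, for all $S$ and $\Delta$.

## 1 INTRODUCTION

Consider an encrypted log of sensitive events held by an untrusted host. A secure processor is asked to rearrange it: to extract the events that match a pattern, sort each session, or merge the log with another one. The host cannot read the records, but it sees every address that the processor touches.

**Two levels of protection.** A fully oblivious algorithm makes these addresses essentially independent of the data. For indivisible records this can cost a logarithmic factor, even for simple tasks [22, 24]. Chan, Chung, Maggs and Shi [8] proposed requiring only that the addresses be differentially private. For typical privacy parameters, they proved that stable compaction and merging then take $\Theta(N\log\log N)$ time. Later work has added other individual tasks, and Beimel, Nissim and Zaheri [5] raised the general question:

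> *Which computations become cheaper under differential obliviousness, and by how much?*

Similar-looking tasks behave very differently. Keeping the records *before* the first marker takes linear time, even with full obliviousness. Keeping those *after* it takes $N\log N$ time, even with differential obliviousness. Keeping every second record with key $a$ takes $N\log\log N$ time, although one changed key reverses the fate of every later $a$.

**Results and contributions.**

1. *A complete classification for finite-state computation.* These three behaviors are the only possible ones, and a finite test tells them apart.
2. *A general compiler.* We bound the record accesses of a streaming program in terms of its memory and its stability. The main tool privately tracks the computation of an arbitrary read-once branching program.
3. *Stability alone is not enough.* Some programs with large memory gain nothing from differential obliviousness, although changing a key never moves a head by more than one cell.

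### 1.1 Differential Obliviousness

An algorithm is $(\epsilon,\delta)$-*differentially oblivious* (DO) if, for all neighboring inputs $x,x'$ and all sets $\mathcal E$ of access patterns,
$$\Pr[\mathbf{Accesses}(x)\in\mathcal E]\le e^\epsilon\Pr[\mathbf{Accesses}(x')\in\mathcal E]+\delta .$$
Unless stated otherwise, neighbors have equal length and differ in one key. Throughout, inputs have at most $N$ records, and
$$0<\epsilon\le1,\qquad 0\le\delta\le1/N,\qquad s=\epsilon^{-1}\ln(1/\delta)\ge\ln N,$$
with $s=\infty$ when $\delta=0$. For constant $\epsilon$ and $\delta=\exp(-\mathrm{poly}\log N)$, we have $\log s=\Theta(\log\log N)$.

An algorithm is *fully oblivious* if its patterns on any two inputs of equal length are within statistical distance $1/N$.

### 1.2 Our Results

#### 1.2.1 Regular Transformations

A transformation is *regular* if it is computed by a deterministic finite automaton that walks in both directions over the keys and may emit the record under its head. The same class is defined by monadic second-order transductions and by copyless streaming string transducers [2, 7, 14]. It contains every filter specified by regular expressions and is closed under composition.

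**Theorem 1.1 (Trichotomy).** *In the balls-and-bins model, with $O(1)$ registers and perfect correctness, every regular transformation has one of the following three types. The entries are optimal worst-case expected running times over inputs of length at most $N$, with constants depending on the transformation. The type is computable from the automaton.*

| Type | $(\epsilon,\delta)$-DO | Fully oblivious |
|---|---|---|
| I | $\Theta(N)$ | $\Theta(N)$ |
| II | $\Theta(N\log\min\{N,s\})$ | $\Theta(N\log N)$ |
| III | $\Theta(N\log N)$ | $\Theta(N\log N)$ |

Here are some examples, where blocks are delimited by a marker key.

- **Type I:** reverse the input; move the first record of each block to the end of that block.
- **Type II:** stably sort by key; remove adjacent duplicate keys; keep the $a$'s if the number of $b$'s is even and the $c$'s otherwise.
- **Type III:** delete quoted text; reverse each block; stably sort each block.

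The proof shows that there is only one obstruction to efficiency: shifting many records by a secret amount. The type records whether such a shift occurs, and how many keys must change to alter it.

#### 1.2.2 Streaming Programs

A streaming program scans a constant number of input arrays once, at data-dependent speeds, and writes its output in order. It is $\Delta$-*stable* if inputs at distance $d$ keep corresponding heads within $\Delta d$ of each other at all times. Merging and intersecting sorted sets are $O(1)$-stable under edit distance, with memory proportional to the key length.

The *record cost* of an algorithm counts its accesses to memory that can hold records, and excludes work on keys alone.

**Theorem 1.2 (Memory and stability).** *Let $S,\Delta\ge1$. In the same model:*

*(a) For either replacement or edit neighbors, every $\Delta$-stable streaming program with $S$ bits of memory and key alphabet $\Sigma$ has an $(\epsilon,\delta)$-DO implementation with expected record cost*
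$$O\big(N\log\min\{N,S\Delta s\}\big).$$
*It also performs $\mathrm{poly}(N,2^S,|\Sigma|)$ operations on keys.*

*(b) For replacement neighbors and all large $N$, some such program, with one array of binary keys, requires expected record cost $\Omega(N\log\min\{N,S\Delta s\})$.*

For typical privacy parameters, polylogarithmic $S$ and $\Delta$ therefore always suffice for $O(N\log\log N)$ record accesses.

**Scope.** The upper bounds of Theorem 1.1 count all work. Theorem 1.2(a) bounds data movement, and does not improve the running time of the specialized algorithms in [8]. All our lower bounds assume indivisible records. This is a real restriction, since coding is now known to speed up external-memory sorting [21].

### 1.3 Closely Related Work

Chan et al. [8] introduced the method of releasing private statistics and moving records obliviously within windows determined by them. We follow that method, and also use their random binning and their plausibility argument. Their lower bounds build on Pippenger and Valiant [24] and on Lin, Shi and Xie [22]. Later papers treat joins [11], composition and edit neighbors [26], sublinear algorithms [5], and priority queues [15].

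The closest general result is due to Komargodski and Shi [20], who simulate Turing machines with doubly logarithmic overhead. Their guarantee protects a single step of the simulated computation. Ours protects an input record, which may affect linearly many steps. Type III shows that this guarantee is unattainable at that overhead even for some finite automata. We know of no earlier classification of DO complexity for a class of computations.

Several tools come from elsewhere.

- Our anchors are related to those used by Baschenis et al. [4] to study two-way transducers. Our sharp switches are related to violations of twinning properties [10, 17].
- Section 3 combines tree aggregation [9, 13] with Lipschitz extension [6, 19].
- Section 5 uses the exponential mechanism [23] with inverse-sensitivity scores [3]. Its recursion resembles the one used for private quantiles in [18].
- The lower bound in terms of memory draws on reconstruction attacks [12] and max-information arguments [25]. Guo, Hong and Li [15] also bound the information in an access pattern to prove a DO lower bound.

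### 1.4 Paper Organization

Section 2 gives the model. Section 3 defines the three types and proves the upper bounds of Theorem 1.1. Section 4 proves the matching lower bounds. Section 5 proves Theorem 1.2.

## 2 DEFINITIONS

### 2.1 Model of Computation

The input has a public number $n\le N$ of records. Each consists of a key and an opaque ball. Balls may be moved, copied or discarded, but never inspected or combined. The CPU has $O(1)$ private registers. A register or memory cell holds at most one record and $O(\log N)$ further bits.

The algorithm must fill a separate output array, of public length $\Theta(n)$, with the required records followed by dummies. It must be correct with probability 1. We assume exact sampling from explicitly specified distributions.

An algorithm may reserve part of memory for work on keys and put no balls there. The adversary sees accesses to both parts. *Time* counts all operations, and *record cost* counts only accesses to the unreserved part. We prove all lower bounds for record cost. Logarithms are binary unless written $\ln$.

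### 2.2 Transducers and Streaming Programs

**Transducers.** A two-way transducer has $\kappa$ states and a fixed alphabet $\Sigma$. Its tape holds the keys $x_1,\dots,x_n$, with end markers in cells $0$ and $n+1$. On each visit to a cell, the state and symbol determine the next state, a move left or right, and whether to *emit* the record in that cell. End markers are never emitted. On every input the run starts in cell $0$ and halts in cell $n+1$. The *rank* of an emission is its position in the output.

A halting run cannot revisit a cell in the same state. Hence it visits each cell at most $\kappa$ times.

**Streaming programs.** A streaming program has $2^S$ states and a constant number $k$ of input arrays, whose public lengths sum to $n$. It takes $n$ steps. In each step it selects an unfinished array, reads the next record there, and changes state. It may then append to the output the most recently read record of any of the arrays, making at most $k$ appends.

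The vector $\mathrm{pos}_t(x)$ lists how many records have been read from each array, and how many written, after $t$ steps. Decisions are given by a table. They may depend on the lengths, the state, this vector, and the new key once it is read. At the end the program accepts or rejects. Only accepted inputs are legal, so a merging program can insist on sorted arrays.

*Replacement* neighbors differ in one key, and the associated distance $d$ is Hamming distance. *Edit* neighbors differ by one deletion and one insertion in the same array, and $d$ is then total edit distance. The program is $\Delta$-stable if all legal $x,x'$ with the same lengths satisfy
$$\|\mathrm{pos}_t(x)-\mathrm{pos}_t(x')\|_\infty\le\Delta\, d(x,x')\quad\text{for all }t.$$

### 2.3 Two Building Blocks

**Fact 2.1 (Bounded noise).** *An integer vector of $\ell_1$-sensitivity at most an integer $D\ge1$ can be released with $(\epsilon,\delta)$-differential privacy, for $\delta>0$, with error always at most $Z=\lceil(D/\epsilon)\ln(3D/\delta)\rceil$ in each coordinate.*

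*Proof.* Add independent integers from $[-Z,Z]$, choosing $z$ with probability proportional to $e^{-\epsilon|z|/D}$. A unit shift in one coordinate gives $(\epsilon/D,\delta/(3D))$-close distributions. Chaining $D$ shifts gives $(\epsilon,e^\epsilon\delta/3)$. ∎

**Fact 2.2 (Oblivious copying).** *Let $E\ge2$. Suppose we have $O(1)$ public memory intervals of total length $O(E)$, and $O(E)$ private instructions of the form "copy cell $a$ to cell $b$". Instructions may be void, and those with the same target copy the same record. All instructions with both cells in the intervals can be executed simultaneously in $O(E\log E)$ time, with an access pattern independent of the instructions.*

*Proof.* Use a sorting network [1] to sort cells and instructions together by source address, with each cell before its instructions. A scan gives each instruction its record. Sort by target address, with each cell last, and scan to deliver the records. Sort once more and write the cells back. ∎

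## 3 REGULAR TRANSFORMATIONS: UPPER BOUNDS

Fix a transducer. Constants in Sections 3 and 4 may depend on it.

### 3.1 Intuition

The ranks of all emissions can be computed obliviously in linear time. If we could publish a few estimates of each rank, one of them accurate to within $E$, then Fact 2.2 would let us move records at amortized cost $O(\log E)$.

This is too much to ask. When the first record of a block moves to its end, its rank is unpredictable, and yet one register can carry it there. We therefore identify *anchors*, places where the run can be pumped to emit many records. Every record can be carried to an anchor in linear total time.

The output position at an anchor is a sum of two path weights in finite graphs. Either these weights can be estimated, or pumping produces a secret shift of many records.

### 3.2 Preliminary: Crossing Sequences

*Cut* $t$, for $0\le t\le n$, separates cells $t$ and $t+1$. Its *crossing sequence* $p_t$ lists the states in which the head crosses it. This sequence has odd length less than $2\kappa$. The *tile* of a cell consists of its key and its ordered visits, with their states and their sides of entry and exit.

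We use the standard crossing-sequence automaton $\mathcal A$ [16, §2.6]. Its vertices are crossing sequences. Each tile is an edge, labeled by its key, from its left crossing sequence to its right one. Initial and final vertices are those compatible with the end markers. Accepting paths correspond exactly to runs, so every word labels exactly one accepting path. We delete all vertices that lie on no accepting path.

A *strip* is an interval of cells together with its tiles. Equivalently, it is a path of $\mathcal A$.

**Lemma 3.1 (Locality).** *Consider a moment when the head is not on cell $i$. The tile of $i$, and the number of crossings so far on its side facing the head, determine which visits to $i$ have occurred. They therefore determine the number of crossings on its other side.*

*Proof.* Either the cell has not been visited, or its latest visit ended with the latest crossing on that side. ∎

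For an emission $e$, let $c_t(e)$ be the number of crossings of cut $t$ before $e$. It is even if $e$ is to the left of the cut and odd otherwise.

Suppose the run on $uy$ has crossing sequence $p$ between $u$ and $y$. For odd $j$, let $F_{p,j}(u)$ count the emissions from $u$ before the $j$-th crossing. For even $j'$, let $G_{p,j'}(y)$ count the emissions from $y$ before the $j'$-th crossing, with $G_{p,0}=0$.

Each of these functions is computed by a *counter*. By this we mean a finite graph with initial and final vertices, in which each edge carries a letter and a weight in $\{0,\dots,\kappa\}$. The value on a word is the total weight of its accepting path.

The counter for $F_{p,j}$ has vertices $(q,i)$, where $q$ is a vertex of $\mathcal A$ and $i\le|q|$ is odd. Each tile from $q$ to $q'$ and each odd $i'\le |q'|$ give an edge from $(q,i)$ to $(q',i')$. Here $i$ and the edge's weight are the numbers of left crossings and of emissions that precede the tile's $i'$-th right crossing. A vertex $(q,i)$ is initial if $q$ is, and the only final vertex is $(p,j)$. Every path of $\mathcal A$ from an initial vertex to $p$ lifts uniquely, working backwards. By Lemma 3.1 the lift has the right weight.

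The counter for $G_{p,j'}$ is symmetric. It uses even indices and starts at $(p,j')$. In every counter we delete the vertices that lie on no accepting path.

The *signature* of an emission in a strip is the pair $(j,j')$ of numbers of earlier crossings of the strip's left and right ends. If a strip from $p$ to $p'$ is placed between $u$ and $y$, this emission has rank
$$F_{p,j}(u)+G_{p',j'}(y)+(\text{its rank among the strip's emissions}).\tag{1}$$
By Lemma 3.1, the signature and the last term depend only on the strip.

### 3.3 Anchors

Given emissions $e$ before $e'$, the *profile* of cut $t$ is $(p_t,c_t(e),c_t(e'))$. There are at most $P=(2\kappa)^2|\mathcal A|$ profiles, where $|\mathcal A|$ is the number of vertices. Put $K=\kappa(3P+3)$.

A strip is *repeatable* if its two ends have the same profile and it contains neither $e$ nor $e'$.

**Lemma 3.2 (Pumping).**

*(a) Replacing a repeatable strip by any number $r\ge0$ of copies gives a run. Each cut has the same profile as its original, and each cell makes the same emissions between $e$ and $e'$ as its original.*

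*(b) If $e,e'$ are the first and last of $K$ consecutive emissions, there is a repeatable strip each of whose ends is immediately to the left of a cell that emits between $e$ and $e'$.*

*Proof.* For (a), the new sequence of tiles is an accepting path. Apply Lemma 3.1 outward from the cell of $e$. The crossing count leaves each copy of the strip with the value with which it entered, so all counts and completed visits agree with the originals. The same holds for $e'$.

For (b), the $K$ emissions come from at least $3P+3$ cells. Removing the cells of $e$ and $e'$ splits the tape into at most three intervals. One of them contains more than $P$ of the emitting cells. Two of the cuts immediately to the left of those cells have the same profile. ∎

**Definition 3.3 (Anchor).** A triple $(p,j,j')$ is an *anchor* if some closed path at $p$, viewed as a strip, has at least $K$ emissions of signature $(j,j')$. The *anchor values* of cut $t$ on input $x$ are the numbers
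$$F_{p_t,j}(x_{\le t})+G_{p_t,j'}(x_{>t}),$$
taken over all anchors $(p_t,j,j')$.

**Lemma 3.4.**

*(a) For every anchor $(p,j,j')$ and $r\ge1$, some closed path at $p$ of length $O(r)$ has $r$ distinct cells that make an emission of signature $(j,j')$.*

*(b) Let $e,e'$ be the first and last of $K$ consecutive emissions in any run. Some cut that is crossed between them has an anchor value $A$ with $\operatorname{rank}(e)\le A<\operatorname{rank}(e')$.*

*(c) The set of anchors is computable.*

*Proof.* (a) Embed a witnessing closed path in a run. Its emissions of signature $(j,j')$ are consecutive, since the head stays inside the strip while neither end is crossed. Take $K$ consecutive ones, from $e$ to $e'$. Lemma 3.2(b) gives a repeatable strip inside the closed path. Replace it by $r$ copies. The signatures of $e$ and $e'$ are unchanged, so all emissions between them have signature $(j,j')$. Every copy contributes at least one.

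(b) Take the repeatable strip from Lemma 3.2(b), and let $t$ be its left end. Replace the strip by $(2\kappa)^2K$ copies, which form a closed path at $p_t$. Each copy emits between $e$ and $e'$. Relative to this closed path, both entries of each such signature lie in $[c_t(e),c_t(e')]$. Some signature $(j,j')$ occurs at least $K$ times, so $(p_t,j,j')$ is an anchor.

Now return to the original run. Since $j$ and $j'$ have different parity, $c_t(e)<c_t(e')$. Thus cut $t$ is crossed between $e$ and $e'$.

The anchor value $A$ counts the emissions $g$ on the left with $c_t(g)<j$, and those on the right with $c_t(g)<j'$. All of them have $c_t(g)<c_t(e')$, so they precede $e'$. By parity, the same emissions are counted if the two conditions are weakened to $c_t(g)\le j$ and $c_t(g)\le j'$. Hence $e$ and all earlier emissions are counted.

(c) In a witnessing closed path, fix $K$ consecutive emissions of the signature. The cells that make none of them form at most $K+1$ intervals. Any such interval with at least $P$ cells contains a repeatable strip, which Lemma 3.2(a) lets us delete. So it suffices to search closed paths of length at most $K+(K+1)P$. ∎

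### 3.4 The Three Types

**Definition 3.5.** A *switch* in a counter is a path $C\gamma C'$ in which $C$ and $C'$ are closed paths of equal length and different weight. It is *sharp* if, in addition, $C$ and $C'$ have the same label and $|\gamma|=|C|$.

Consider the counters of $F_{p,j}$ and $G_{p,j'}$ for all anchors $(p,j,j')$. The transducer has **type I** if none of them has a switch, **type III** if one has a sharp switch, and **type II** otherwise.

For compaction, the loops "read 0, drop" and "read 1, keep" form a switch. No switch is sharp, because labels determine weights. For keeping everything after a marker, the loops "read $a$, drop" and "read $a$, keep", joined by the marker, form a sharp switch.

For a counter with $V$ vertices, put $h=V!$. Call a pair of vertices $(a,a')$ *balanced* if equally labeled closed paths at $a$ and $a'$ always have equal weight.

**Lemma 3.6.** *A counter has no sharp switch if and only if every pair joined by a path of length divisible by $h$ is balanced. The type of a transducer is computable.*

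*Proof.* Given a sharp switch, the path $C^{h-1}\gamma$ has length $h|C|$ and joins an unbalanced pair.

Conversely, let $C,C'$ witness that $(a,a')$ is unbalanced, and let $\gamma$ lead from $a$ to $a'$ with length divisible by $h$. The vertex $a$ lies on a simple cycle, whose length divides $h$. We can therefore lengthen $\gamma$ by any multiple of $h$, and arrange that $|\gamma|=r|C|$ for some $r\ge1$. Then $C^r\gamma (C')^r$ is a sharp switch.

To test balance, form the product graph whose edges are pairs of equally labeled edges, weighted by the difference of their weights. A pair is balanced exactly when every simple cycle in its strongly connected component has weight zero. Path lengths modulo $h$ are computable by reachability.

Finally, a switch exists exactly when two simple cycles, one reachable from the other, have different mean weights. In one direction, decompose $C$ and $C'$ into simple cycles. In the other, take powers of equal length. Together with Lemma 3.4(c), these tests determine the type. ∎

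### 3.5 Subroutine: Estimating Path Weights

Fix a counter and an interval $J$ of input positions. A list of numbers is *$E$-accurate for $J$* if every path labeled $x_J$ has weight within $E$ of some number in the list.

**Lemma 3.7.**

*(a) If the counter has no switch, there are $O(1)$-accurate lists of size $O(1)$ that depend only on $|J|$.*

*(b) Suppose it has no sharp switch and $s<N$. In $O(n)$ time, with a fixed access pattern, one can release an $(\epsilon,\delta)$-differentially private table. For any $J$, the table yields in $O(\log N)$ time a list of size $O(1)$ that is always $O(s^3)$-accurate. The same holds jointly for any fixed number of such counters.*

*Proof.* (a) Repeatedly delete simple cycles from a path until fewer than $V$ edges remain. All deleted cycles have the same mean weight $\mu$, since there is no switch. The path therefore has weight $\mu|J|\pm\kappa V$. List $\mu|J|$ for $\mu=0$ and for the mean of each simple cycle.

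(b) Call a set $U$ of pairs (vertex, residue modulo $h$) *coherent* if any two vertices that occur in $U$ with the same residue are balanced. There are $O(1)$ coherent sets.

Align a path with the cuts of an interval. Call it a *$U$-path* if its vertex at each cut $t$, paired with $t\bmod h$, belongs to $U$. By Lemma 3.6, every path is a $U$-path for some coherent $U$, namely the set of pairs that it visits.

Two equally labeled $U$-paths on the same interval differ in weight by at most $B=\kappa V^2$. Indeed, whenever their pair of vertices repeats, we can delete two closed paths of equal weight. Eventually fewer than $V^2$ edges remain.

For each coherent $U$ and each dyadic interval $I$, define
$$\varphi_U(I)=\min_\sigma\ \big\{\operatorname{weight}(\sigma)+(B+\kappa)\operatorname{Ham}(\operatorname{label}(\sigma),x_I)\big\},$$
where $\sigma$ ranges over the $U$-paths on $I$. If there are none, which does not depend on $x$, set $\varphi_U(I)=0$.

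Suppose $\rho$ is a $U$-path on $I$ labeled $x_I$. If $\sigma$ has $r$ mismatches with $x_I$, splitting both paths at the mismatches gives
$$\operatorname{weight}(\sigma)\ge\operatorname{weight}(\rho)-(r+1)B-r\kappa.$$
Consequently
$$\operatorname{weight}(\rho)-B\le\varphi_U(I)\le\operatorname{weight}(\rho).\tag{2}$$

Changing one key affects $O(\log N)$ of these values, each by at most $B+\kappa$. Fact 2.1 releases all of them with error $O(s\log N)$, even jointly for a fixed number of counters. They are computed bottom-up by min-plus multiplication of $V\times V$ matrices. This takes $O(n)$ time and has a fixed access pattern.

Given $J$, split it into $O(\log N)$ dyadic intervals. For each $U$, list the sum of their noisy values. By (2), the list is $O(s\log^2N)$-accurate, and $s\log^2N=O(s^3)$. ∎

### 3.6 Detailed Algorithm

**Step 1: Compute ranks.** A backward scan records, at each cut, the vertices of $\mathcal A$ from which the remaining keys are accepted. A forward scan then finds the accepting path. Two more scans compute every $F_{p_t,j}(x_{\le t})$ and $G_{p_t,j'}(x_{>t})$. These give the number of emissions before each crossing and, by (1), the rank of each emission. Fill the output array, of length $\kappa n$, with dummies.

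For type III, and for type II with $s\ge N$, finish by applying Fact 2.2 to the whole input and output.

Otherwise choose an integer $E\ge2$ that bounds the errors in Lemma 3.7. Take $E=O(1)$ for type I and $E=\Theta(s^3)$ for type II. If $E>n$, again finish with one application of Fact 2.2.

**Step 2: Carry records to cuts.** Let $R_t$ be the set of emissions separated from some crossing of cut $t$ by fewer than $K$ other emissions. It has at most $4\kappa K$ elements, and Step 1 lets us test membership locally. At each cut $t$, store copies of the records in $R_t$, tagged with their ranks and padded to a fixed size.

Two scans suffice for this. If an emission belongs to $R_t$, it also belongs to $R_{t'}$ for every cut $t'$ between its cell and $t$, because the head must cross $t'$ on the way. So a forward scan obtains the members of $R_t$ that come from the left using only $R_{t-1}$ and cell $t$. A backward scan obtains the others.

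**Step 3: Publish hints.** Apply Lemma 3.7 to the counters of all anchors. Divide the cuts into blocks of $E$ consecutive cuts, the last possibly shorter. For a block running from $t_0$ to $t_1$, and for each anchor, take the list of its $F$-counter for $(0,t_0]$ and that of its $G$-counter for $(t_1,n]$. The block's *hints* are all sums of one entry from each list, together with $0$.

**Step 4: Deliver.** For each block and each of its hints, apply Fact 2.2. Copy the records stored in the block to their ranks, whenever those ranks lie within $(2\kappa+2)E+K$ of the hint.

**Theorem 3.8.** *The algorithm is always correct. For types I and III its access pattern depends only on $n$, and it takes $O(N)$ and $O(N\log N)$ time, respectively. For type II it is $(\epsilon,\delta)$-DO and takes $O(N\log\min\{N,s\})$ time.*

*Proof.* The claims are immediate if the algorithm finishes in Step 1, so suppose it does not. If there are fewer than $K$ emissions, all lie in $R_0$, and the hint $0$ delivers them.

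Otherwise, every emission belongs to a group of $K$ consecutive ones. By Lemma 3.4(b), it lies in $R_t$ for a cut $t$ that has an anchor value within $K$ of its rank. This value is the total weight of two paths, labeled $x_{\le t}$ and $x_{>t}$. Trimming them to $(0,t_0]$ and $(t_1,n]$ changes each weight by at most $\kappa E$. So some hint of the block containing $t$ is within $(2\kappa+2)E$ of the anchor value, and Step 4 delivers the record.

Steps 1–3 take $O(n)$ time. Step 4 makes $O(n/E)$ calls, each costing $O(E\log E)$. The access pattern is determined by $n$ and the hints. These are data-independent for type I and differentially private for type II. ∎

Finishing in Step 1 gives a fully oblivious $O(N\log N)$-time algorithm for every type.

## 4 LIMITS FOR REGULAR TRANSFORMATIONS

### 4.1 Preliminaries

The first lemma is a list form of the path-counting argument for shifting networks [24].

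**Lemma 4.1 (Few destinations are nearby).** *Fix an access pattern with $T$ record accesses and an integer $\ell\ge2$. There are lists $\Lambda_1,\dots,\Lambda_n$ of at most $\ell$ cells each, determined by the pattern, with the following property. If an execution with this pattern delivers $r$ distinct records to output cells outside their lists, then $T=\Omega(r\log\ell)$.*

*Proof.* Make a node for each record access. Join it to the next record access and to the next access to the same cell. Out-degrees are at most two.

Let $\Lambda_i$ contain the cells accessed on paths that start at the first access to input cell $i$ and have at most $\lfloor\log\ell\rfloor$ nodes. Then $|\Lambda_i|\le\ell$.

If ball $i$ ends in an output cell outside $\Lambda_i$, tracing that copy backwards gives a path with more than $\log\ell$ nodes. At each node, ball $i$ is in a register or in the accessed cell. Each node involves $O(1)$ distinct balls, so summing over the $r$ balls proves the claim. ∎

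The second lemma is the plausibility argument of [8].

**Lemma 4.2 (Secret shifts).** *Let $4\le m\le N^{1/4}$ and $d\le\min\{s/4,N^{1/4}\}$. Consider a task defined on all key sequences, and inputs $X_1,\dots,X_m$ within Hamming distance $d$ of $X_1$. Suppose each of $r$ input positions has a required destination that is different in each of the $m$ inputs. Then every $(\epsilon,\delta)$-DO algorithm has expected record cost $\Omega(r\log m)$ on $X_1$.*

*Proof.* By group privacy, the pattern on $X_1$ is impossible on $X_i$ with probability at most $de^{\epsilon d}\delta$. For $\delta>0$ we have $e^{\epsilon d}\le\delta^{-1/4}$ and $md\le\delta^{-1/2}$. The sum of these probabilities over $i$ is thus at most $\delta^{1/4}\le1/2$. For $\delta=0$ the sum is zero.

So with probability at least $1/2$, the pattern is possible on all $m$ inputs. Fix such a pattern and take its lists with $\ell=\lfloor m/2\rfloor$. Each of the $r$ records must leave its list on at least half of the inputs. On some input, at least $r/2$ of them must do so. Apply Lemma 4.1. ∎

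### 4.2 Lower Bounds

**Theorem 4.3.** *Every $(\epsilon,\delta)$-DO algorithm has worst-case expected record cost $\Omega(N\log\min\{N,s\})$ for a transducer of type II, and $\Omega(N\log N)$ for one of type III.*

*Proof.* Let $(p,j,j')$ be an anchor whose $F$-counter has a switch $C\gamma C'$, sharp in the case of type III. The case of a $G$-counter is symmetric. Every vertex lies on an accepting path, so there are fixed paths $\alpha,\beta$ for which
$$\alpha\,C^i\,\gamma\,(C')^{m-i}\,\beta\qquad(i=1,\dots,m)$$
are all accepting. Their labels $u_1,\dots,u_m$ have a common length $O(m)$. The values $F_{p,j}(u_i)$ are distinct, because $C$ and $C'$ have different weights.

Let $w$ label the closed path of Lemma 3.4(a), and let $y$ label a fixed path of $\mathcal A$ from $p$ to a final vertex. Set $X_i=u_iwy$. For $m\le N^{1/4}$, we can take $r=\Theta(N)$ in that lemma and still have $|X_i|\le N$.

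The $r$ emitting cells of $w$ occupy the same positions in all these inputs. By (1), each has a required destination equal to $F_{p,j}(u_i)$ plus a number independent of $i$.

For type II, the inputs are within distance $O(m)$ of each other. Apply Lemma 4.2 with $m=\lfloor c\min\{s,N^{1/4}\}\rfloor$ for a small constant $c>0$.

For type III, let $v$ be the common label of $C$ and $C'$. Between the labels of $\alpha$ and $\beta$, each $u_i$ is $v^{m+1}$ with one copy of $v$ overwritten by the label of $\gamma$. The inputs are therefore within distance $2|v|=O(1)$. Apply Lemma 4.2 with $m=\lfloor N^{1/4}\rfloor$. ∎

*Proof of Theorem 1.1.* Combine Lemma 3.6 with Theorems 3.8 and 4.3. Filling the output gives the linear lower bound. A fully oblivious algorithm is $(1/N,1/N)$-DO, and these parameters give $s\ge N$. This yields the last column. ∎

In particular, the type depends only on the transformation, and not on the transducer chosen to compute it.

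## 5 DIFFERENTIALLY OBLIVIOUS STREAMING PROGRAMS

### 5.1 Intuition

Stability bounds the effect of one key at each moment, but the effect may recur at every moment. Adding independent noise to the head positions would therefore spend too much privacy.

Instead we publish an entire run of the program. We first privately choose its middle configuration, and then recurse on the two halves. Once the endpoints of the pieces are public, different pieces read disjoint sets of keys. Each key therefore affects one choice per level.

The published run may belong to an input far from the true one. However, each *individual* configuration on it occurs on some nearby input. Stability needs nothing more.

### 5.2 Subroutine: Private Tracking

A *read-once graph* has layers $0,\dots,M$, where $M\ge2$, with at most $W$ vertices in each. Edges join consecutive layers. The first and last layers contain only a source and a sink, and every vertex lies on a path between them. Each edge carries a test "$z_i=a$". Every source–sink path tests each of $z_1,\dots,z_M$ exactly once, and so *spells* a string.

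**Theorem 5.1 (Private tracking).** *For every read-once graph, $\epsilon_0>0$ and $0<\beta<1$, there is an $(\epsilon_0,0)$-differentially private algorithm that maps any string $z$ to the vertices of a source–sink path. Its time is polynomial in the size of the graph.*

*If some path spells $z$, then with probability at least $1-\beta$ the following holds. Every released vertex lies on a source–sink path that spells a string within Hamming distance*
$$r=2\lceil\log M\rceil^2\,\epsilon_0^{-1}\ln(WM/\beta)$$
*of $z$.*

*Proof.* Put $H=\lceil\log M\rceil$. Let $D(u,v)$ be the least number of tests that $z$ fails on a path from $u$ to $v$.

Start with the source and sink. Given released vertices $u,v$ in nonadjacent layers, consider the vertices $w$ in the layer midway between them that lie on a path from $u$ to $v$. Release one with probability proportional to
$$\exp\!\Big(-\frac{\epsilon_0}{2H}\big(D(u,w)+D(w,v)\big)\Big).$$
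Recurse on $(u,w)$ and $(w,v)$. There are at most $H$ levels.

*Privacy.* Condition on the earlier levels. The candidate sets at the current level are then independent of $z$. A given position can be tested in only one of the current pieces, since otherwise concatenating paths would test it twice. Changing $z_i$ thus affects one choice, and changes each score in that choice by at most 1. Each level is $(\epsilon_0/H,0)$-private, and composition gives the claim.

*Accuracy.* The least score in a choice is $D(u,v)$. The chosen score exceeds this by more than $R=(2H/\epsilon_0)\ln(WM/\beta)$ with probability at most $We^{-\epsilon_0R/(2H)}=\beta/M$. There are fewer than $M$ choices, so with probability at least $1-\beta$ none does.

In that case, define
$$\Phi(u,v)=D(\text{source},u)+D(u,v)+D(v,\text{sink}).$$
Initially $\Phi=0$. By the triangle inequality, both $\Phi(u,w)$ and $\Phi(w,v)$ are at most $\Phi(u,v)+R$. Every released $w$ therefore satisfies $D(\text{source},w)+D(w,\text{sink})\le HR=r$. ∎

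### 5.3 Full Algorithm and Proof of Theorem 1.2(a)

Copy the keys into the reserved memory. Any polynomial-time computation there can be made oblivious by padding it to its worst-case time and scanning the workspace at each step. In this way, run the program on the keys and prepare $k$ copy instructions per step, some of them void.

If $S\Delta s\ge N$, execute all instructions with Fact 2.2. Otherwise, put $\beta=\delta/7$ and release a path as follows.

**Replacement neighbors.** Form a graph whose vertices are configurations (state, position vector), with an edge for each possible next key. Merge the accepting final configurations into a sink, and delete vertices on no source–sink path. This is a read-once graph with $W\le2^S\mathrm{poly}(N)$. Apply Theorem 5.1 with $\epsilon_0=\epsilon$.

**Edit neighbors.** We first use the random binning of [8]. Let $Z=\lceil(4/\epsilon)\ln(1/\beta)\rceil$. For an array of length $n_j$, secretly draw independent loads $L_1,\dots,L_{n_j+1}$ from $\{1,\dots,2Z+1\}$. The value $L$ has probability proportional to $e^{-\epsilon|L-Z-1|/4}$. Bin $i$ receives the next $L_i$ keys, or as many as remain, and is padded with blanks to length $2Z+1$.

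Add positions in the padded arrays to the configurations. Reading a blank advances only the padded position. After acceptance, the remaining cells are read in a fixed order and must be blank. This gives a read-once graph with $M\le\mathrm{poly}(N)$ and $W\le2^S\mathrm{poly}(N)$. Apply Theorem 5.1 with $\epsilon_0=\epsilon/(8(2Z+1))$.

To prove privacy, compare an array with the result of deleting one of its keys, keeping the number of bins fixed. Let $i$ be the bin containing that position. Pair each load vector with the one obtained by decreasing $L_{i+1}$ by 1.

The index $i$ is determined by $L_1,\dots,L_i$, so this pairing is one-to-one, and $L_{i+1}$ has its original distribution given $i$. In either direction, the pairing leaves the support with probability at most $\beta$. Otherwise it changes the probability of the load vector by a factor of at most $e^{\epsilon/4}$.

Paired padded arrays differ only in bins $i$ and $i+1$, which costs another factor $e^{\epsilon/4}$ in the tracker. A deletion or insertion thus gives $(\epsilon/2,\beta)$-close releases. Edit neighbors give $(\epsilon,3\beta)$-close releases.

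**Moving the records.** In both cases, the distance in Theorem 5.1 is $r=O(Ss^4)$. For each $t<n$, the released path contains a configuration reached after $t$ program steps. Let $\widehat{\mathrm{pos}}_t$ be its position vector.

With probability at least $1-\beta$, each $\widehat{\mathrm{pos}}_t$ equals $\mathrm{pos}_t(x')$ for some legal $x'$ with the same lengths and $d(x,x')\le r$. For edit neighbors, this holds because changing a padded cell is at most one edit of the unpadded array. Stability now gives
$$\|\widehat{\mathrm{pos}}_t-\mathrm{pos}_t(x)\|_\infty\le E:=\lceil\Delta r\rceil\qquad\text{for all }t<n.\tag{3}$$

Check (3) obliviously. If it fails, or if $E>n$, execute all instructions at once with Fact 2.2. Otherwise divide the steps into blocks of length $E$. The instructions of the block that starts after step $t$ involve only cells within $O(E)$ of the entries of $\widehat{\mathrm{pos}}_t$. Execute them by applying Fact 2.2 to those intervals.

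The output is always correct. The expected record cost is
$$O(N\log E+\beta N\log N)=O(N\log(S\Delta s)).$$
Except with probability $\beta$, the access pattern is a fixed function of the released path. This adds at most $(1+e^\epsilon)\beta\le4\beta$ to the privacy error, for a total of at most $7\beta=\delta$. ∎

### 5.4 Limits for Streaming Programs

We prove Theorem 1.2(b) by giving one program for each of $s$, $\Delta$ and $S$. The largest of the three bounds has the required order. We may assume that $\Delta$ and $S$ exceed a large constant in their respective cases, since otherwise the bound for $s$ dominates. All three programs accept every input.

**Dependence on $s$.** Keeping the records with key 1 is 1-stable and needs no memory. Apply Lemma 4.2 to the inputs $1^i0^{m-i}1^{N-m}$, where $m=\lfloor\min\{s/4,N^{1/4}\}\rfloor$.

**Dependence on $\Delta$.** Let $m=\lfloor\min\{\Delta,N^{1/4}\}\rfloor$. Drop the leading records with key 0, up to a maximum of $m$, and keep the rest. This uses one bit of memory and is $\Delta$-stable. Apply Lemma 4.2, with $d=2$, to the inputs that have a single 1, located among the first $m$ positions.

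**Dependence on $S$.** For a 1-stable filter, inputs within distance $s$ of a given one offer each record only $O(s)$ destinations. Lemma 4.2 therefore cannot give more than $N\log s$, and we need a different argument.

**Theorem 5.2.** *Let $b\le N^{1/4}$ be a sufficiently large integer. There is a 1-stable program, with one array of binary keys and at most $2b$ bits of memory, for which every $(\epsilon,\delta)$-DO implementation has expected record cost $\Omega(N\log b)$ on some input.*

*Proof.* The program stores its first $b$ keys as a string $y$ and drops their records. It then runs $Q=\lfloor(N-b)/(3b)\rfloor\ge b^2$ phases, and drops any remainder. Each phase has three parts of length $b$:

1. Read keys $a\in\{0,1\}^b$, keeping the $j$-th record when $a_jy_j=1$.
2. Keep all $b$ records. Call these the *middle* records.
3. Keep the first $b-\langle a,y\rangle$ records.

Each phase writes exactly $2b$ records, and changing one key changes the output count at any time by at most 1. The memory holds $y$ and one counter. There are $bQ=\Theta(N)$ middle records. The destination of each is a fixed number plus the inner product of its phase.

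*Choosing the phases.* Call $y,y'$ *far* if they differ in at least $b/50$ positions. For a far pair and uniform $a$, the bound on the largest binomial probability gives $\Pr[\langle a,y\rangle=\langle a,y'\rangle]\le8/\sqrt b$.

Choose the $Q$ vectors $a$ independently. By Hoeffding's inequality, a given far pair has equal inner products in more than a fraction $\eta=10/\sqrt b$ of the phases with probability at most $e^{-8Q/b}\le e^{-8b}$. There are at most $4^b$ pairs, so we can fix vectors for which no far pair does. Set the keys in parts 2 and 3 and in the remainder to 0. The input now depends only on $y$.

*One pattern serves few strings cheaply.* Fix a pattern and take the lists of Lemma 4.1 with $\ell=\lfloor\sqrt b/80\rfloor$. Say that the pattern *covers* $y$ if, on input $y$, at least half of the middle records have their destinations in their lists.

Let $y^1,\dots,y^m$ be covered and pairwise far. For a middle record $i$, let $m_i$ count those strings whose destination for $i$ lies in $\Lambda_i$. The average of $m_i$ is at least $m/2$. By Cauchy–Schwarz, at least $m_i^2/\ell$ ordered pairs of the strings, including equal pairs, give $i$ the same destination. Averaging over $i$ yields
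$$\frac{m^2}{4\ell}\le m+\eta m^2.$$
Since $\eta\le1/(8\ell)$, we get $m\le8\ell\le b$.

Take a maximal such family. All covered strings then lie in at most $b$ Hamming balls of radius $b/50$. So each pattern covers at most $b\,2^{0.15b}$ strings.

*Privacy leaves many strings possible.* Let $y$ be uniform and let $A$ be the pattern. Fix $j$ and $y_{<j}$, and let $P_0,P_1$ be the laws of $A$ given $y_j=0$ and $y_j=1$. They are $(1,\delta)$-close.

For $c\in\{0,1\}$, let $\mathcal E_c$ be the set of patterns on which $P_c>2eP_{1-c}$. Then
$$P_c(\mathcal E_c)\le eP_{1-c}(\mathcal E_c)+\delta\le\tfrac12P_c(\mathcal E_c)+\delta,$$
so $P_c(\mathcal E_c)\le2\delta$.

Hence, except with probability $2b\delta$, each bit $y_j$ has conditional probability at most $2e/(2e+1)<2^{-0.24}$ given $A$ and $y_{<j}$. The whole string then has conditional probability at most $2^{-0.24b}$ given $A$. It follows that
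$$\Pr[A\text{ covers }y]\le2b\delta+b\,2^{-0.09b}\le\tfrac12.$$

With probability at least $1/2$, then, $\Omega(N)$ records are delivered outside their lists. Lemma 4.1 gives expected record cost $\Omega(N\log b)$ for uniform $y$, and hence for some fixed $y$. ∎

Taking $b=\lfloor\min\{S/2,N^{1/4}\}\rfloor$ completes the proof of Theorem 1.2(b).
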